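# Who Pays for Pooling? Recruitment and Individual Regret in Thompson Sampling for mHealth

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mobile health (mHealth) trial the effect of treatment drifts with time on study, and users enroll on different dates. An algorithm that pools data can therefore learn about one user's future from users who enrolled earlier. We study this effect for the IntelligentPooling algorithm of Tomkins, Liao, Klasnja and Murphy, with two actions and a smooth time-varying random effect. We ask 1) how much regret each user incurs under a given recruitment schedule, 2) how users should be recruited, and 3) how equally cohorts can be treated.

We answer all three up to logarithmic factors. For every schedule we give a formula for each user's Bayes regret, and we show that no algorithm has a smaller total. With $N\le K^2$ homogeneous users and $K$ decision times each, the total is $(NK)^{1/3}$ under simultaneous entry and $K^{1/3}+(NK)^{1/4}$ under steady recruitment over one follow-up period. If cohorts double in size it is $K^{1/3}$, the regret of a single user. This efficiency has a price in equality: the squared total regret times the largest individual regret is at least of order $K$, and IntelligentPooling attains the whole frontier.

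## 1 Introduction

An mHealth application repeatedly decides whether to send a user a treatment, such as a suggestion to walk. Suggestions that help in the first week may be a burden by the seventh. Tomkins et al. [20] model this with a random effect that varies smoothly with time on study and is shared by all users. Their algorithm, IntelligentPooling, runs Thompson sampling on the resulting mixed effects model.

The random effect is indexed by time on study, while data arrive in calendar time. The recruitment schedule links these two clocks, so it determines what the algorithm knows at each decision. Tomkins et al. report that their last simulated cohort adapts to disengagement much better than their first. They list unequal treatment of cohorts as a limitation and leave the benefit to individual users unquantified. We treat the schedule as a design variable and ask what it does to each user's regret.

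### 1.1 Challenges

Standard analyses bound the total regret by the total information gain. The resulting bound is the same for every ordering of the decisions, so it cannot distinguish schedules or users.

A finer analysis must determine which past observations are useful for a given decision. This depends on the actions taken for earlier users. It also depends on rare events. Thompson sampling occasionally neglects the better action for a long time, and the treatment effect occasionally touches zero with almost no slope. Each event contributes at the leading order, so we must control how often they occur together.

### 1.2 Contributions

- *The regret of each user.* Theorem 1 gives upper and lower bounds for every user, schedule and level of heterogeneity. They match up to logarithmic factors and a start-up term whose sum over users is logarithmic.
- *Optimality under every schedule.* Theorem 2 shows that no algorithm improves the total by more than logarithmic factors, even if it knows the schedule in advance.
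- *Optimal recruitment.* Corollary 1 gives the best schedule within a recruitment window and the best schedule with a given number of waves. Recruiting at a constant rate can be polynomially worse than the best schedule.
- *The price of equality.* Corollary 2 gives the trade-off between total regret and the largest individual regret.

Section 2 reviews related work. Section 3 gives the model and the theorems, Section 4 applies them to recruitment, and Section 5 discusses limitations. The theorems are proved in the appendices.

## 2 Related Work

### 2.1 Connections to mixed effects bandits

The regret bound in [20] concerns the stationary model. Hong et al. [6] prove Bayes regret bounds of order $N\sqrt K$ for stationary hierarchical models, without matching lower bounds. The closest analysis is that of Huch et al. [7], who allow user and time effects, contexts and a misspecified baseline. They fix one schedule, with one new user per stage, and obtain a square-root bound on a stage-averaged regret. Our model is narrower, but we obtain matching bounds for all schedules and for individual users. We know of no earlier result of either kind in this setting.

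### 2.2 Connections to Bayesian analyses of Thompson sampling

The general bound for Gaussian process Thompson sampling over $T$ decisions is $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the information gain [16, 17]; see [19] for a recent account. Here it gives $\tilde O(\sqrt{NK})$ for homogeneous users and $\tilde O(N\sqrt K)$ for heterogeneous users. We improve both by polynomial factors.

Logarithmic Bayes regret is known for stationary bandits [2, 12]. Thompson sampling is also known to be competitive in its number of mistakes when arms are independent and evolve only when played [23], which is not the case here.

Our proof uses the potential argument of [17] and, like [1], controls reciprocals of selection probabilities. It starts from the covariance between the treatment effect and its sign, whose role in Thompson sampling is emphasized by Qu et al. [15].

### 2.3 Connections to non-stationary bandits

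For one user with smoothly varying rewards, the minimax regret is at least of order $\sqrt K$ [8, 18]. The smaller cost $K^{1/3}$ of one user passing one transversal change of sign can be read from the instance-dependent bound of Krishnamurthy and Gopalan [11]. Our subject is how this cost grows, and how it is shared, when many users pass the change at different calendar times.

### 2.4 Connections to batching and the burden of exploration

Geometrically growing batches are familiar from batched bandits [14], where the constraint is infrequent updating. We update after every decision, and staggering matters for a different reason. Observations beyond a change of sign are free, much as they are with diverse covariates [5], but only users who are ahead can collect them. The unequal burden of exploration is studied for stationary problems in [3, 9].

## 3 Intelligent Pooling under Staggered Recruitment

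### 3.1 Problem formulation

There are $N$ users with $K$ decision times each, and $T=NK$. A *schedule* is a fixed sequence of integer entry times $e_1\le\dots\le e_N$. Decision $k$ of user $i$ occurs at calendar time $e_i+k$, with ties broken by user index.

We use the non-stationary model of [20, Section 6] with an intercept and a binary action $A_{i,k}\in\{0,1\}$:

$$R_{i,k}=(1,A_{i,k})\,\big(w_{pop}+u_i+v(k/K)\big)+\epsilon_{i,k}.$$

Here $w_{pop}\sim\mathbf N(\mu_w,\Sigma_w)$, $u_i\sim\mathbf N(0,\sigma_u^2I_2)$ and $\epsilon_{i,k}\sim\mathbf N(0,\sigma_\epsilon^2)$. The time effect $v:[0,1]\to\mathbb R^2$ is a centered Gaussian process with

$$\operatorname{Cov}(v(x),v(y))=e^{-(x-y)^2/\sigma_\rho}D_v .$$

All these variables are independent. The matrices $\Sigma_w$ and $D_v$ are positive definite, and $\sigma_\epsilon>0$.

Write $f_{i,a}(x)=(1,a)(w_{pop}+u_i+v(x))$ for the mean reward and $\tau_i=f_{i,1}-f_{i,0}$ for the treatment effect. IntelligentPooling selects $A_{i,k}=1$ with the posterior probability that $\tau_i(k/K)>0$, given the past data of all users. As in the regret analysis of [20], the hyper-parameters are fixed and the posterior is updated after each decision. We do not inflate the posterior variance.

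The Bayes regret of user $i$ and the total regret are

$$r_i=E\sum_{k=1}^K\Big[\max_a f_{i,a}(k/K)-f_{i,A_{i,k}}(k/K)\Big],\qquad \mathcal R=\sum_{i=1}^N r_i .$$

**Conventions.** Positive constants $c,C$ depend only on $\mu_w,\Sigma_w,D_v,\sigma_\rho,\sigma_\epsilon$. We assume $K\ge C$ and $N\le K^2$. The heterogeneity $\sigma_u\in[0,1]$ may depend on $N$ and $K$. We put $L=\log T$, write $a\lesssim b$ for $a\le CL^Cb$, and write $a\approx b$ when both $a\lesssim b$ and $b\lesssim a$. We take $1/0=\infty$.

### 3.2 Summaries of a schedule

The *lead* of user $j$ over user $i$ is $\ell_{ij}=e_i-e_j+\mathbf 1\{j<i\}$. Just before decision $k$ of user $i$, user $j$ has completed exactly the decisions with index at most $\min\{K,k-1+\ell_{ij}\}$. For integers $m\ge0$ define

$$Q_i(m)=\sum_{j=1}^N\min\{K,(\ell_{ij}+m)_+\},\qquad \delta_i^2=\min_{m\ge0}\Big\{\frac{m^2}{K^2}+\frac1{Q_i(m)}\Big\}.$$

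The total lead of the predecessors of user $i$ is

$$S_i=Q_i(0)=\sum_{j<i}\min\{K,e_i-e_j+1\},$$

which is nondecreasing in $i$. Finally let

$$\eta=\min\{K^{1/3},K\sigma_u^2\},\qquad \Lambda=\max_{1\le n\le N}\min\Big\{(nK)^{1/3},\frac{nK}{S_n}\Big\}.$$

Let $n_i\ge i$ be the number of users with $e_j\le e_i$. Then $Q_i(m)\ge n_im$ for $m\le K$. The choices $m=\lceil K^{2/3}n_i^{-1/3}\rceil$ and $m=0$ give

$$\delta_i^2\le\min\{5(n_iK)^{-2/3},\,1/S_i\}.\tag{1}$$

### 3.3 Intuition for the role of recruitment

The following heuristic explains these definitions. Suppose the treatment effect crosses zero upward at time on study $x$. If the crossing is located to within $\delta$, a user makes about $K\delta$ mistakes of size $\delta$, and so has regret $K\delta^2$.

Locating the crossing requires observations under treatment. These are free after $x$, cheap in the last $m$ decision times before $x$, and expensive earlier. When user $i$ reaches $x$, roughly $Q_i(m)$ free or cheap observations have been made. Balancing their cost against their precision gives $\delta_i$.

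Other users cannot reveal $u_i$. User $i$ must either ignore it, at cost $K\sigma_u^2$, or locate the crossing alone, at cost $K^{1/3}$. This gives $\eta$.

### 3.4 Regret

**Theorem 1.** *For every schedule and every user $i$, IntelligentPooling satisfies*

$$\eta+K\delta_i^2\ \lesssim\ r_i\ \lesssim\ \eta+K\delta_i^2+\frac1i .$$

**Theorem 2.** *For every schedule, every algorithm and every user $i$,*

$$r_i\ \gtrsim\ \eta+\frac{K}{\mathcal R^2+S_i}.\tag{2}$$

*Consequently every algorithm has $\mathcal R\gtrsim N\eta+\Lambda$. IntelligentPooling has*

$$\mathcal R\approx N\eta+\Lambda .$$

**Remark.** Some start-up term is needed in Theorem 1, since the first decision of the trial always costs a constant. The case $N=1$ shows that a user who learns alone has regret $\approx K^{1/3}$. By (1), pooling never increases any user's Bayes regret by more than logarithmic factors. When $\sigma_u\ge K^{-1/3}$, no algorithm or schedule reduces it by more than logarithmic factors, and the optimal total is $\approx NK^{1/3}$. Below this threshold, the costs of heterogeneity and of the schedule add.

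## 4 Recruitment Schedules

By Theorem 2, the schedule affects the order of the total regret only through $\Lambda$. For example, $\mathcal R\approx\Lambda$ whenever $\sigma_u^2\le K^{-2/3}/N$. Always $K^{1/3}\le\Lambda\le T^{1/3}\le K$.

### 4.1 Minimizing total regret

The *doubling schedule* with first cohort $n$ and integer spacing $\Delta\ge0$ is $e_i=\Delta\lceil\log_2(i/n)\rceil_+$. Each user $i>n$ has at least $i/2$ predecessors in earlier cohorts. Hence

$$\Lambda\le\max\Big\{(nK)^{1/3},\frac{2K}{\min\{K,\Delta+1\}}\Big\}.\tag{3}$$

**Corollary 1.** *Let $1\le W\le K$ and $B\ge1$ be integers. Up to logarithmic factors, $\Lambda$ is as follows.*

| | Schedule | $\Lambda$ |
|---|---|---|
| (a) | Simultaneous entry | $T^{1/3}$ |
| (b) | Constant rate, $e_i=\lfloor iW/N\rfloor$ | $K^{1/3}+\min\{T^{1/3},(TK/W)^{1/4}\}$ |
| (c) | Best with $e_N-e_1\le W$ (doubling) | $K^{1/3}+\min\{T^{1/3},K/W\}$ |
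| (d) | Best with at most $B$ entry dates | $K^{1/3}+T^{1/(B+2)}$ |

*Proof.* (a) Here $S_n=n-1$, so $nK/S_n\ge K\ge T^{1/3}$.

(b) For $n\ge2$, the ratio $S_n/n$ is within constant factors of $1+nW/N$. So the $n$th term of $\Lambda$ has order $\min\{(nK)^{1/3},T/(nW)\}$. The first expression increases in $n$, the second decreases, and they meet at the value $(TK/W)^{1/4}$.

(c) For the lower bound take $n=1$ and $n=N$, using $S_N\le N(W+1)$. For the upper bound use (3) with $n=1$ and $\Delta=\lfloor W/\log_2(2N)\rfloor$.

(d) Let $N_b$ be the number of users in the first $b$ waves, with $N_0=0$. Since $S_{N_b}\le KN_{b-1}+N_b$,

$$2\Lambda\ge\min\{(N_bK)^{1/3},N_b/N_{b-1}\}.$$

Induction gives $N_bK\le(2\Lambda)^{b+2}$, which proves the lower bound. For the upper bound put $z=\max\{K^{1/3},T^{1/(B+2)}\}$ and $N_b=\min\{N,\lceil z^{b+2}/K\rceil\}$, and space the waves $K$ apart. In the first wave $(nK)^{1/3}\le2z$. In later waves $nK/S_n\le N_b/N_{b-1}\le2z$. ∎

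A recruitment window of $K^{2/3}$ decision times, a vanishing fraction of the follow-up period, thus suffices for a homogeneous trial to cost about as much as one user. Two well-sized waves do as well as steady recruitment over a full follow-up period. A fixed number of equal waves gains nothing in order, because the first wave alone costs $T^{1/3}$.

### 4.2 Equality between cohorts

Efficient schedules concentrate the regret. With $\sigma_u=0$ and the doubling schedule with $n=1$ and $\Delta=K$, Theorem 1 gives $r_1\approx K^{1/3}$ and $\sum_{i\ge2}r_i\lesssim1$. No change of algorithm can relieve the first user without raising the total. Write $r_{\max}=\max_ir_i$.

**Corollary 2.** *For every algorithm and schedule,*

$$\mathcal R^2\,r_{\max}\ \ge\ \mathcal R^2\,r_1\ \gtrsim\ K,\qquad r_{\max}\gtrsim\max\{1,K^{1/3}N^{-2/3}\}.$$

*If $\sigma_u=0$ and $1\le n\le\min\{N,\sqrt K\}$, IntelligentPooling under the doubling schedule with first cohort $n$ and spacing $\lceil K^{2/3}\rceil$ has*

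$$\mathcal R\approx(nK)^{1/3},\qquad r_{\max}\approx K^{1/3}n^{-2/3}.$$

*These schedules therefore trace the whole Pareto frontier of $(\mathcal R,r_{\max})$, up to logarithmic factors.*

*Proof.* The first bound is (2) with $S_1=0$. The second follows from $r_{\max}^3\ge r_1(\mathcal R/N)^2$ and the constant cost of the first decision. For the doubling schedule, Theorem 2 and (3) bound $\mathcal R$ from above, while Theorem 1 and (1) bound $r_{\max}$ from above. The inequality $\mathcal R^2r_{\max}\gtrsim K$ shows that both bounds are tight. ∎

## 5 Limitations

Time on study is the only context in our model. The prior is correctly specified, and one parameter $\sigma_u$ governs the heterogeneity of both the baseline and the treatment effect. We do not cover the empirical Bayes updates or the clipped probabilities used in the experiments of [20].

The exponents rely on a smooth time effect whose length scale is proportional to the follow-up period. Our powers of $\log T$ are large and have not been optimized. The results identify orders of growth and do not predict the regret of a small trial numerically.

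## 6 Conclusion

When treatment effects drift with time on study, IntelligentPooling has nearly optimal total regret under every recruitment schedule, but the schedule can change that regret by polynomial factors. For homogeneous users, doubling cohorts are optimal, and the size of the first cohort sets the balance between efficiency and equality.

## A Regret Bounds

We prove the theorems using the lemmas of Appendix B. The main idea is to study each decision in a trial conditioned on the two actions being tied at that decision.

**Definition 1.** Number the decisions $s=1,\dots,T$ in order of occurrence. Decision $s$ has user $i_s$, index $k_s$, position $x_s=k_s/K$, action $A_s$ and treatment effect $X_s=\tau_{i_s}(x_s)$. Let $\mathcal F_s$ be the history before it, and let $P_s,E_s,\operatorname{sd}_s$ refer to the posterior given $\mathcal F_s$. Put

$$p_{s,a}=P(A_s=a\mid\mathcal F_s),\qquad \sigma_{s,a}=\operatorname{sd}_sf_{i_s,a}(x_s).$$

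The posterior of $\theta=(w_{pop},u_1,\dots,u_N,v)$ is the Gaussian regression posterior for the realized actions [10]. In particular, the posterior standard deviation of a fixed linear functional is nonincreasing in $s$. The derivative $\tau'=v_2'$ is common to all users. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Definition 2.** Fix a target decision $t$, with user $i$, index $k$ and position $x=k/K$. Put

$$Y=\tau_i(x),\qquad g=\operatorname{sd}_tY,\qquad Z_s=\frac{E_sY}{\operatorname{sd}_sY},\qquad q_s=\frac{\varphi(Z_s)}{\operatorname{sd}_sY}.$$

Let $P^0$, with expectation $E^0$, be the law of the trial when $\theta$ is drawn from the prior conditioned on $Y=0$ and the algorithm is unchanged.

Here $q_s$ is the posterior density of $Y$ at zero, and $c\le q_1\le C$. Bayes' rule gives

$$\frac{dP^0}{dP}\Big|_{\mathcal F_s}=\frac{q_s}{q_1},\qquad P^0(\theta\in\cdot\mid\mathcal F_s)=P_s(\theta\in\cdot\mid Y=0).\tag{4}$$

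By Lemma 1, the expected regret of IntelligentPooling at decision $t$ is $q_1E^0g^2$.

**Definition 3.** Let $\mathcal M$ be the event that $|v_2(0)|\le1$ and $1\le\tau'\le2$ on $[0,1]$.

The support of a centered Gaussian measure on a separable Banach space is the closure of its reproducing kernel Hilbert space [21]. For $v_2$ this space contains $e^{-y^2/\sigma_\rho}$ times every polynomial, so it is dense in $C^1[0,1]$. Hence $P(\mathcal M)\ge c$. On $\mathcal M$ we have $|v_2|\le3$, so the density of $Y$ at zero given $v$ is at least $c$. Therefore $P^0(\mathcal M)\ge c$ as well.

### A.1 Proof of the upper bound in Theorem 1

First use only the user's own data. For $k\ge2$, apply Lemma 6 to the last $\min\{k-1,\lceil K^{2/3}\rceil\}$ decisions of user $i$. This gives $E^0g^2\lesssim K^{-2/3}+1/k$, which also holds for $k=1$. Summing gives $r_i\lesssim K^{1/3}$.

It remains to prove $r_i\lesssim K\sigma_u^2+K\delta_i^2+1/i$. Let $m$ attain the minimum defining $\delta_i$, and put $Q=Q_i(m)$. Then $Q=\sum_{D=1}^Kn(D)$, where $n(D)=\#\{j:\ell_{ij}+m\ge D\}$. Since $\sum_{D\le K}1/D\le2L$, there is $D\le K$ for which $n=n(D)$ satisfies

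$$nD\ge Q/(2L).$$

Before decision $(i,k)$, these $n$ users have completed every index up to $\min\{K,k-m+D-1\}$. There are three cases.

*Case $k\le m$.* Users $j\le i$ have made $ik-1$ earlier decisions with index at most $k$. Lemma 6, or the trivial bound if $ik=1$, gives

$$E^0g^2\lesssim m^2/K^2+\sigma_u^2+1/(ik).$$

*Case $k>m$ and $D\le2m$.* Apply Lemma 6 to the decisions of the $n$ users with indices $k-m,\dots,k-m+\lceil D/2\rceil-1$. This gives

$$E^0g^2\lesssim m^2/K^2+\sigma_u^2+1/Q .$$

*Case $k>m$ and $D>2m$.* Apply Lemma 7 with $M=\min\{D-m,k,K-k+1\}$. This gives

$$E^0g^2\lesssim\sigma_u^2+\frac1{nD}+\frac1{nk}+\frac1{n(K-k+1)}.$$

Sum over $k$ and use $1/n\le K/(nD)\lesssim K/Q$. ∎

### A.2 Proof of Theorem 2

Fix an algorithm, a user $i$ and $0<\delta\le1$. Let $\mathcal E_k$ be the event that $\mathcal M$ holds and

$$|w_{pop,1}|\le1,\quad |u_{i,2}|\le\sigma_u,\quad \max_j|u_{j,2}|\le L\sigma_u,\quad -2\delta\le\tau_i(k/K)\le-\delta .$$

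On this event $w_{pop}$ lies in a fixed compact set. Integrating first over $w_{pop,2}$ gives $c\delta\le P(\mathcal E_k)\le C\delta$. Since $\tau'\ge1$ on $\mathcal M$, at most $1+K\delta$ of the events $\mathcal E_k$ hold at once.

For $\theta\in\mathcal E_k$, form $\theta'$ by one of two shifts:

- The *population shift* adds $3\delta$ to $w_{pop,2}$.
- The *individual shift*, used only when $\delta\le\sigma_u$, adds $3\delta$ to $u_{i,2}$.

Either shift multiplies the prior density of the shifted coordinates by at least $c$, and makes $\tau_i(k/K)\ge\delta$. Let $\nu_k$ count the treatments (action 1) before decision $(i,k)$ whose mean reward the shift changes.

The divergence between the laws of the history under $\theta$ and $\theta'$ is $\mathrm{KL}=9\delta^2E_\theta\nu_k/(2\sigma_\epsilon^2)$. The Bretagnolle–Huber inequality [13, Theorem 14.2] gives

$$P_\theta(A_{i,k}=1)+P_{\theta'}(A_{i,k}=0)\ge\tfrac12e^{-\mathrm{KL}}\ge\tfrac12(1-\mathrm{KL}).$$

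Each of these two errors costs at least $\delta$. Integrating over $\mathcal E_k$ and summing over $k$,

$$r_i\ge cK\delta^2-C\delta^3\,E\sum_k\mathbf 1_{\mathcal E_k}\nu_k .\tag{5}$$

*Individual shift.* On $\mathcal E_k$, each earlier treatment of user $i$ costs at least $\delta+1/K$. So $\sum_k\mathbf 1_{\mathcal E_k}\nu_k$ is at most $(1+K\delta)/(\delta+1/K)=K$ times the realized regret of user $i$. Thus $r_i\ge cK\delta^2-CK\delta^3r_i$. Taking $\delta=\min\{\sigma_u,K^{-1/3}\}$ gives

$$r_i\ge c\eta ,\tag{6}$$

which is trivial if $\sigma_u=0$.

*Population shift.* Take $\delta=c_0\min\{1/\mathcal R,S_i^{-1/2},K^{-1/3}\}$ for a small constant $c_0$. If $\sigma_u>\delta/(4L)$, then (6) already gives $r_i\gtrsim K\delta^2$.

Otherwise, on $\mathcal E_k$ every treatment with index below $k$, for any user, costs at least $\delta+1/K-2L\sigma_u\ge(\delta+1/K)/2$. At most $S_i$ earlier decisions have index $k$ or more. So (5) yields

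$$r_i\ge cK\delta^2-CK\delta^4S_i-CK\delta^3\mathcal R\ge cK\delta^2/2$$

when $c_0$ is small enough.

In both cases $r_i\gtrsim K\min\{\mathcal R^{-2},S_i^{-1},K^{-2/3}\}$. Taking $i=1$ and using $\mathcal R\ge r_1$ shows $\mathcal R\gtrsim K^{1/3}$. The third entry of the minimum can therefore be dropped, which proves (2).

Summing (2) over $i\le n$ gives $\mathcal R\gtrsim nK/(\mathcal R^2+S_n)$. Hence $\mathcal R\gtrsim\min\{(nK)^{1/3},nK/S_n\}$ for every $n$. With (6), this gives $\mathcal R\gtrsim N\eta+\Lambda$.

Finally, (1) gives $K\delta_i^2\le5\Lambda/i$. Summing the bound of Section A.1 shows that IntelligentPooling has $\mathcal R\lesssim N\eta+\Lambda$. ∎

### A.3 Proof of the lower bound in Theorem 1

Write $\delta=\delta_i$. By (6) it suffices to show $r_i\gtrsim K\delta^2$. If $\sigma_u\ge\delta/L^3$, this follows from (1) and (6). So assume $\sigma_u<\delta/L^3$, and fix any decision $t$ of user $i$.

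We show that with $P^0$-probability at least $c$, at most $CL^{10}/\delta^2$ treatments precede $t$. Lemma 1 then gives expected regret $\gtrsim\delta^2$ at $t$, as required.

Put $m=\lfloor K\delta/2\rfloor$. The definition of $\delta$ gives $Q_i(m)\le4/(3\delta^2)$, and at most $Q_i(m)$ earlier decisions have index $k-m$ or more.

Let $\mathcal G$ be the event of Lemma 3. On $\mathcal M\cap\mathcal G$, every other earlier decision has

$$X_s\le-(m+1)/K+2L\sigma_u\le-\delta/4 .$$

Put $\vartheta=\delta/(24L)\ge L\sigma_u$. Since $\operatorname{sd}_sX_s\le\sigma_{s,0}+\sigma_{s,1}$, each such decision is of at least one of three types.

1. *$\operatorname{sd}_sX_s\le2\vartheta$.* Then $X_s\le-3L\operatorname{sd}_sX_s$. On $\mathcal G$ this implies $E_sX_s\le-L\operatorname{sd}_sX_s$, so $p_{s,1}\le\Phi(-L)$. The probability that any action this unlikely is ever selected is at most $T\Phi(-L)$.

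2. *$\sigma_{s,1}\ge\vartheta$.* By Lemma 2, at most $CL^2/\vartheta^2$ such decisions are treated.

3. *$\sigma_{s,0}\ge\vartheta$.* By Lemmas 4(a) and 2,
$$E^0\sum_{s<t}\Phi(-|Z_s|)\mathbf 1\{X_s\le0,\ \sigma_{s,0}\ge\vartheta\}\le E^0\sum_{s<t}p_{s,0}\mathbf 1\{\sigma_{s,0}\ge\vartheta\}\le\frac{CL^2}{\vartheta^2}.$$
So the sum on the left exceeds $L^3/\vartheta^2$ with probability at most $C/L$. Next apply Lemma 4(b) at the first $s\le t$ with $\Phi(-|Z_s|)<L^{-5}$, or at $t$ if there is none. The probability that $\mathcal G$ holds and such an $s$ exists is at most $C/L$. Outside these events there are at most $L^8/\vartheta^2$ decisions of this type.

The exceptional probabilities total at most $C/L$, while $P^0(\mathcal M)\ge c$. This proves the claim. ∎

## B Supporting Lemmas

Throughout, the algorithm is IntelligentPooling and the target decision is that of Definition 2.

Let $d=\lceil L\rceil$. Differentiating the kernel shows that, for $F=f_{j,a}$ or $F=\tau_j$,

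$$\operatorname{sd}_sF^{(r)}(y)\le C^r\sqrt{r!}\qquad(r\ge1).\tag{7}$$

Taylor remainders of degree $d$ on $[0,1]$ are therefore bounded using $C^{d+1}/\sqrt{(d+1)!}\le T^{-2}$. Also, changing the user $j$ changes $\operatorname{sd}_sF(y)$ by at most $2\sigma_u$.

**Definition 4.** Put

$$\sigma_s'=\operatorname{sd}_s\tau'(x),\qquad H_s=\min\{1,\ |E_s\tau'(x)|+\sigma_s'+1/T\},\qquad \bar p_{s,a}=p_{s,a}+1/T .$$

A pair $(s,a)$ is *counted* if $i_s=i$ or $\sigma_{s,a}\ge L\sigma_u$. It is *admissible* if $(2a-1)X_s\ge-\operatorname{sd}_s(X_s)/L$. Let

$$U_s=\frac{\mathbf 1\{|Z_s|\le L\}}{H_s}\sum_{a}\frac{\mathbf 1\{(s,a)\text{ admissible}\}}{\bar p_{s,a}} .$$

**Lemma 1.** *The expected regret at $t$ equals $q_1E^0g^2$. If $\nu$ treatments precede decision $s$, then $(\operatorname{sd}_sY)^2\ge c/(1+\nu)\ge c/T$.*

*Proof.* We have $p_{t,1}=\Phi(Z_t)$. The conditional regret is

$$p_{t,0}E_tY_++p_{t,1}E_tY_-=E_tY_+-\Phi(Z_t)E_tY=g\,\varphi(Z_t)=q_tg^2 .$$

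Now use (4). For the second claim, condition further on all parameters except $w_{pop,2}$. Its conditional prior variance is a positive constant. Each treatment adds $\sigma_\epsilon^{-2}$ to its precision, and the other decisions add nothing. ∎

**Lemma 2.** *For every history, $\sum_s\sigma_{s,A_s}^2\mathbf 1\{(s,A_s)\text{ counted}\}\le CL^2$.*

*Proof.* Hold the actions fixed. For a set $J$ of decisions, let $\mathbf K_J$ be the prior covariance matrix of their mean rewards. Discarding the observations outside $J$ can only increase posterior variances. As these variances are bounded, the chain rule for determinants gives

$$\sum_{s\in J}\sigma_{s,A_s}^2\le C\log\det(I+\sigma_\epsilon^{-2}\mathbf K_J).$$

Split each mean reward into two parts. The first comes from $w_{pop}$ and the degree-$d$ Taylor polynomial of $v$. Its covariance matrix $\mathbf K'$ has rank at most $2d+2$ and trace at most $CT$. By (7), the rest has a covariance matrix $\mathbf K''$ with trace at most $C|J|(\sigma_u^2+T^{-2})$.

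We have $\mathbf K_J\preceq2\mathbf K'+2\mathbf K''$. For positive semidefinite matrices, $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$. Hence

$$\sum_{s\in J}\sigma_{s,A_s}^2\le CL^2+C|J|\sigma_u^2 .$$

For $J=\{s:\sigma_{s,A_s}\ge L\sigma_u\}$, the last term is at most $C/L^2$ times the left side and can be absorbed. For $J=\{s:i_s=i\}$, put $u_i$ in the first part, and the last term disappears. ∎

**Lemma 3.** *There is an event $\mathcal G$ with $P^0(\mathcal G)\ge1-T^{-2}$ on which the following hold.*

1. *$|\tau'|\le L$ and $|\tau''|\le L$ on $[0,1]$, and $|u_{j,2}|\le L\sigma_u$ for all $j$.*
2. *For all $s\le t$: $\ |Z_s|\le L$, $\ |\tau'(x)-E_s\tau'(x)|\le2L\sigma_s'$, and $|X_s-E_sX_s|\le2L\operatorname{sd}_sX_s$.*
3. *$\sum_{(s,a)\text{ counted}}\bar p_{s,a}\sigma_{s,a}^2\le CL^2$.*

*Proof.* Conditioning $P_s$ on $Y=0$ does not increase the variance of a linear functional. It moves the mean by at most $|Z_s|$ standard deviations.

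For item 1, use $|Z_1|\le C$. Both suprema are at most $|\tau'(0)|+|\tau''(0)|+\int_0^1|\tau'''|$. By the triangle inequality for the sub-Gaussian norm [22], this exceeds $L$ with $P^0$-probability at most $Ce^{-cL^2}$. Gaussian tails handle the $u_{j,2}$.

For item 2, (4) and Lemma 1 give $P^0(|Z_s|>L)\le C\sqrt T\varphi(L)$. Given a history with $|Z_s|\le L$, each of the other two inequalities fails with probability at most $2\Phi(-L)$.

For item 3, let $\xi_s$ be the $s$th summand of Lemma 2, scaled by a constant to lie in $[0,1]$. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the process $\exp\sum_s(\frac12E^0[\xi_s\mid\mathcal F_s]-\xi_s)$ is a supermartingale. Thus $\sum_sE^0[\xi_s\mid\mathcal F_s]\le2\sum_s\xi_s+2L^2$ except with probability $e^{-L^2}$. Now apply Lemma 2. Replacing $p$ by $\bar p$ adds at most $C$.

A union bound finishes the proof, since $e^{-cL^2}$ decays faster than any power of $T$. ∎

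The next lemma controls small selection probabilities and small slopes together.

**Lemma 4.**

*(a) For a linear functional $X$ of $\theta$ and a real $z$, $\ \Phi(-|Z_s|)\,P_s(X\ge z\mid Y=0)\le P_s(X\ge z)$.*

*(b) For every stopping time $s\le t$, $\ E^0\Big[\dfrac{\mathbf 1\{|Z_s|\le L\}}{H_s\Phi(-|Z_s|)}\Big]\le CL^4$.*

*(c) For every $s<t$, $\ E^0U_s\le CL^4$.*

*Proof.* (a) By joint normality, $P_s(X\ge z\mid Y=y)$ is monotone in $y$. So on one of the two half-lines it is at least its value at zero. Each half-line has posterior probability at least $\Phi(-|Z_s|)$.

(b) Equation (4) extends to stopping times by summing over their values. Since $\varphi(z)/\Phi(-z)\le1+z$ for $z\ge0$, the expectation is at most

$$CL\;E\Big[\frac{\mathbf 1\{|Z_s|\le L\}}{H_s\operatorname{sd}_sY}\Big].$$

Define

$$\Psi=\frac1{(|Y|+1/T)\,\min\{1,|\tau'(x)|+1/T\}} .$$

Suppose $|Z_s|\le L$. By Chebyshev's inequality and $\operatorname{sd}_sY\ge1/T$, with posterior probability at least $1/2$ both

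$$|Y|+1/T\le(L+3)\operatorname{sd}_sY\qquad\text{and}\qquad\min\{1,|\tau'(x)|+1/T\}\le2H_s .$$

Therefore $\mathbf 1\{|Z_s|\le L\}/(H_s\operatorname{sd}_sY)\le CL\,E_s\Psi$. By stationarity of $v$, the variables $Y$ and $\tau'(x)$ are independent under $P$. They have bounded densities, so $E\Psi\le CL^2$.

(c) Write $p_{s,a}=\Phi(z)$. The posterior probability that $(s,a)$ is admissible is $\Phi(z+1/L)$. If $z\ge-L$, this is at most $e^2\Phi(z)$, because $(\log\Phi)'\le1+L$ on $[-L,\infty)$. If $z<-L$, it is at most $1/T$. By (a) and (4),

$$P^0\big((s,a)\text{ admissible}\mid\mathcal F_s\big)\le C\,\bar p_{s,a}/\Phi(-|Z_s|).$$

Now apply (b). ∎

Uncertainty about the value or the slope at $x$ implies uncertainty at many nearby points.

**Lemma 5.**

*(a) Let $F$ be $\tau_i$ or $f_{i,a}$, with $\operatorname{sd}_tF(x)\ge1/T$. Any interval in $[0,1]$ of length $\omega$ with endpoint $x$ contains an interval of length $\omega/(4d^2)$ on which $\operatorname{sd}_tF\ge\frac13\operatorname{sd}_tF(x)$.*

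*(b) Let $h\ge1/T$ and $[x-h,x+h]\subset[0,1]$. There is a union $\mathcal B$ of at most $CL$ intervals, each of length at most $4L^{-4}h$, such that*

$$\operatorname{sd}_s\tau_i(y)\ge\tfrac12L^{-4}h\sigma_s'$$

*for all $y\in[x-h,x+h]\setminus\mathcal B$ and all $s\le t$ with $\sigma_s'>L^8h$.*

*Proof.* (a) Let $\psi(y)=\operatorname{Cov}_t(F(y),F(x))/\operatorname{sd}_tF(x)$. Then $|\psi|\le\operatorname{sd}_tF$, with equality at $x$. By (7) and Cauchy–Schwarz, $\psi$ is within $T^{-2}$ of its degree-$d$ Taylor polynomial $\chi$ at $x$.

Markov's polynomial inequality [4] states that $\max|\chi'|\le2d^2\max|\chi|/\omega$ on an interval of length $\omega$. So $|\chi|\ge\frac12\max|\chi|\ge\frac12\psi(x)$ on an interval of length $\omega/(4d^2)$ adjacent to a maximizer.

(b) Group the relevant $s$ by the dyadic size of $\sigma_s'$. There are at most $CL$ groups. Let $s^*$ be the last member of a group, and put

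$$\psi(y)=\operatorname{Cov}_{s^*}(\tau_i(y),\tau'(x))/\sigma'_{s^*}.$$

Then $\psi'(x)=\sigma'_{s^*}$ and $|\psi''|\le C$, so $\psi'\ge\sigma'_{s^*}/2$ on $[x-h,x+h]$. The subset where $|\psi|<L^{-4}h\sigma'_{s^*}$ is thus an interval of length at most $4L^{-4}h$. Put it in $\mathcal B$. For each $s$ in the group, $\operatorname{sd}_s\tau_i\ge\operatorname{sd}_{s^*}\tau_i\ge|\psi|$ and $\sigma'_{s^*}\ge\sigma'_s/2$. ∎

The last two lemmas use the following consequence of Lemma 3. Let $J$ be a possibly random, nonempty set of decisions before $t$, and let $\kappa>0$. Suppose each $s\in J$ has a counted, admissible pair $(s,a_s)$ with $\sigma_{s,a_s}^2\ge\kappa H_s$. On $\mathcal G$, Cauchy–Schwarz gives

$$|J|^2\le\Big(\sum_{s\in J}\bar p_{s,a_s}\sigma^2_{s,a_s}\Big)\Big(\sum_{s\in J}\frac1{\bar p_{s,a_s}\sigma^2_{s,a_s}}\Big)\le\frac{CL^2}{\kappa}\sum_{s\in J}U_s .\tag{8}$$

The complement of $\mathcal G$ contributes at most $CT^{-2}$ to $E^0g^2$, so we work on $\mathcal G$.

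**Lemma 6.** *Let $J$ be a fixed nonempty set of decisions before $t$, all with $|k_s-k|\le m$. Then*

$$E^0g^2\lesssim m^2/K^2+\sigma_u^2+1/|J| .$$

*The term $\sigma_u^2$ can be omitted if all decisions in $J$ belong to user $i$.*

*Proof.* Put $\varepsilon=m/K+\sigma_u$, or $\varepsilon=m/K$ in the second case. It suffices to consider the event $g\ge L^3\varepsilon$. For $s\in J$, since $Y=0$,

$$\operatorname{sd}_sX_s\ge g-C\varepsilon\ge g/2,\qquad |X_s|\le2L\varepsilon\le g/(2L).$$

So both actions are admissible. One of them has $\sigma_{s,a}\ge g/4$, and that pair is counted. Since $H_s\le1$, (8) applies with $\kappa=g^2/16$. It gives $g^2\le CL^2|J|^{-2}\sum_{s\in J}U_s$. Now use Lemma 4(c). ∎

**Lemma 7.** *Let $1\le M\le\min\{k,K-k+1\}$ be an integer. Suppose that, before $t$, each of $n\ge1$ fixed users has completed all decisions with index $k'$ satisfying $|k'-k|<M$. Then*

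$$E^0g^2\lesssim\sigma_u^2+\frac1{nM}.$$

*Proof.* If $M\le L^5$, use Lemma 6 with $m=0$. Otherwise let $\mathcal W$ be the set of decisions in the hypothesis. It suffices to consider the event $g\ge L^6\sigma_u$. Put

$$\lambda=\frac{M-1}K,\qquad b=|\tau'(x)|,\qquad h=L^{-2}\max\{b,\sqrt g\},\qquad\omega=\min\{h,\lambda\}.$$

By Lemma 1 and $N\le K^2$, we have $g\ge cK^{-3/2}$. Hence $K\omega\ge L^4$. Since $Y=0$, for every user $j$,

$$|\tau_j(y)-\tau'(x)(y-x)|\le\tfrac12L(y-x)^2+2L\sigma_u .\tag{9}$$

*Step 1. There is an interval $I\subset[x-\omega,x+\omega]$ of length at least $\omega/(8d^2)$ such that every $s\in\mathcal W$ with $x_s\in I$ has an admissible pair with $\sigma_{s,a}\ge g/8$.* Such a pair is counted.

Suppose first that $b\omega\le g/L^2$. Considering the two possible values of $h$ shows $L\omega^2\le g/L^3$. So (9) gives $|\tau_j|\le2g/L^2$ on $[x-\omega,x+\omega]$. Take $I$ from Lemma 5(a) with $F=\tau_i$. There $\operatorname{sd}_sX_s\ge g/3-2\sigma_u\ge g/4$. Both actions are thus admissible, and one has $\sigma_{s,a}\ge g/8$.

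Suppose instead that $b\omega>g/L^2$. Then $b\ge\sqrt g$, so $\omega\le b/L^2$. Choose $a$ with $\operatorname{sd}_tf_{i,a}(x)\ge g/2$. Apply Lemma 5(a) to $f_{i,a}$ on the half of $[x-\omega,x+\omega]$ where $(2a-1)\tau'(x)(y-x)\ge0$. Let $I$ be the half of the resulting interval farther from $x$. For $y\in I$, (9) gives

$$(2a-1)\tau_j(y)\ge\tfrac12b|y-x|-2L\sigma_u\ge\frac g{16d^2L^2}-\frac{2g}{L^5}>0 .$$

So $a$ is admissible on $I$, and $\sigma_{s,a}\ge g/6-2\sigma_u\ge g/8$.

*Step 2. There is $J\subset\mathcal W$, with positions in $I$ and $|J|\ge cnK\omega/L^2$, to which (8) applies with*

$$\kappa=\frac{g^2\lambda}{256L^9\omega}.$$

If $\omega=\lambda$, take all decisions in $\mathcal W$ with position in $I$, and use $H_s\le1$.

Otherwise $\omega=h$. Take the decisions in $\mathcal W$ with position in $I\setminus\mathcal B$, where $\mathcal B$ comes from Lemma 5(b). The interval $I$ contains at least $Kh/(8d^2)-1$ grid points. The set $\mathcal B$ contains at most $CL(4L^{-4}Kh+1)\le CKh/L^3$. So $J$ is large enough.

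Since $\lambda\le1$, it suffices to find for each $s\in J$ a counted, admissible pair with

$$\sigma_{s,a}^2\ge\frac{g^2H_s}{256L^9h}.\tag{10}$$

By Lemma 3,

$$H_s\le b+(2L+1)\sigma_s'+1/T\le4L\max\{\sigma_s',L^8h\}.$$

If $\sigma_s'\le L^8h$, the pair from Step 1 satisfies (10).

If $\sigma_s'>L^8h$, note that $g\le L^4h^2$ and $\sigma_u\le h^2/L^2$. Lemma 5(b) and (9) give

$$\operatorname{sd}_sX_s\ge\tfrac14L^{-4}h\sigma_s'\ge\tfrac14L^4h^2,\qquad |X_s|\le2L^2h^2 .$$

Both actions are therefore admissible. One of them has $\sigma_{s,a}\ge\frac18L^{-4}h\sigma_s'\ge g/8$, so it is counted. Multiplying these two lower bounds and using $h\ge g/(L^4h)$ gives $\sigma_{s,a}^2\ge g^2\sigma_s'/(64L^8h)$. This implies (10).

*Step 3.* Every $s\in J$ has $1+|k_s-k|\le2K\omega$. So (8) yields

$$g^2\le\frac{CL^{15}}{n^2K\lambda}\cdot\frac1{K\omega}\sum_{s\in J}U_s\le\frac{CL^{15}}{n^2K\lambda}\sum_{s\in\mathcal W}\frac{U_s}{1+|k_s-k|}.$$

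The last sum has a fixed index set and fixed weights. By Lemma 4(c), its $P^0$-expectation is at most $CnL^5$. Since $K\lambda\ge M/2$, the lemma follows. ∎
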